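# On the Hardness of Training Weight-Budgeted Neurons: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron whose weights are integers of small total magnitude can be compiled into a small Ordered Binary Decision Diagram (OBDD). Kennedy, Kindo and Choi showed that finding such a neuron with minimum mean-squared-error is NP-hard. In this paper, we give a short proof of their theorem. If a feature vector is listed three times, with labels 1, 1 and 0, then the best integer score for that vector is exactly 1. A dataset can therefore impose linear equations on the weights, and under a suitable budget the solutions of these equations are exact covers. The proof needs no exchange argument, no estimates of the sigmoid's slope, and no assumption on the signs of the weights. We also show that the problem stays hard on linearly separable data, and that a greedy rule can replace their dynamic program for generative training.

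## 1 Introduction

One way to obtain formal guarantees about a classifier is to translate its decision function into a representation that supports efficient reasoning. This is the *knowledge compilation* approach to explainable AI (Darwiche and Marquis 2002; Shi et al. 2020). For a single neuron, the cost of the translation is controlled by the weights. If there are $n$ inputs, and the parameters are integers whose magnitudes sum to $W$, then an OBDD with $O(nW)$ nodes suffices (Shi et al. 2020).

This bound led Kennedy, Kindo, and Choi (2023) to study training under a budget on $W$. They showed that minimizing the mean-squared-error is NP-hard (their Theorem 3), while maximizing a naive Bayes likelihood takes pseudo-polynomial time (their Theorem 4). Our main subject is the hardness theorem, for which theirs is the only proof we know. It is a reduction from exact cover by 3-sets. It restricts attention to non-positive weights, argues that an optimal bias is zero, proves an exchange lemma by comparing increments of the squared sigmoid, and then rules out three kinds of competing solution.

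We keep their source problem and their encoding of elements as feature vectors, but change the labels and the budget. Each feature vector then has a single best score, and an exact cover attains all of these scores at once. We never have to weigh a gain on one example against a loss on another. What remains is to complete a square and to add up some linear equations.

Several of the ingredients have earlier sources. Viewing an exact cover as a small solution of a linear system is classical (Garey and Johnson 1979, problem MP5; Natarajan 1995), with smallness measured there by the number of non-zero entries. Doron-Arad (2025) reduces exact cover to training a neuron with an identity activation, where the allowed values of each parameter are listed in the input. Repeated examples and inconsistent labels are familiar devices in hardness proofs; see, e.g., (Abrahamsen, Kleist, and Miltzow 2021; Doron-Arad and Mossel 2026). For unconstrained real weights, Šíma (2002) proved that minimizing the squared error of a sigmoid neuron is NP-hard. The only hardness result that our proofs use is the NP-completeness of exact cover by 3-sets.

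Section 2 fixes notation. Section 3 states the hardness theorem and illustrates the reduction, Section 4 treats generative training, and Section 5 concludes. The hardness proofs are in the Appendix.

## 2 Technical Preliminaries

We work in the setting of (Kennedy, Kindo, and Choi 2023). A dataset $\mathcal{D}$ is a list of $N$ examples $(\mathbf{x},y)$, with features $\mathbf{x}\in\{-1,+1\}^n$ and label $y\in\{0,1\}$. The sigmoid $\sigma(z)=1/(1+e^{-z})$ is strictly increasing and satisfies $\sigma(-z)=1-\sigma(z)$.

**Definition 1** (Weight-Budgeted Linear Classifier). *An integer linear classifier consists of weights $\mathbf{w}\in\mathbb{Z}^n$ and a bias $b\in\mathbb{Z}$. It assigns to $\mathbf{x}$ the score $\mathbf{w}^T\mathbf{x}+b$, and outputs 1 when this score is non-negative. It is within budget $B$ if its aggregate weight $|b|+\sum_j|w_j|$ is at most $B$.*

Discriminative training asks for a classifier within budget that minimizes the mean-squared-error

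$$\mathrm{MSE}(\mathbf{w},b)=\frac1N\sum_{(\mathbf{x},y)\in\mathcal{D}}\big(y-\sigma(\mathbf{w}^T\mathbf{x}+b)\big)^2 .$$

## 3 On the Hardness of Discriminative Training

**Theorem 1** (Kennedy, Kindo, and Choi 2023, Theorem 3). *It is NP-hard to find, from a dataset $\mathcal{D}$ and a budget $B$, an integer linear classifier of least MSE among those within budget. This holds even if $B$ is written in unary.*

The complete proof is in the Appendix, and it has two steps. First, a vector with labels $1,1,0$ asks the sigmoid to output $\frac23$, and the integer score that comes closest is $1$. Likewise, labels $0,0,1$ ask for the score $-1$. These requests let us write the equations "the triples containing this element have total weight one." Second, summing the equations determines the total weight and the bias, and the budget then leaves no room for a negative weight.

### 3.1 An Example

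Suppose we want to partition $\{1,\dots,6\}$ using some of the triples

$$C_1=\{1,2,4\},\quad C_2=\{2,3,5\},\quad C_3=\{1,3,6\},\quad C_4=\{1,2,3\},\quad C_5=\{4,5,6\}.$$

The reduction creates one feature per triple and one vector per element, including a dummy element $0$ that lies in no triple. The budget is $3$.

| element | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ | labels | best score |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 0 | − | − | − | − | − | 0, 0, 1 | −1 |
| 1 | + | − | + | + | − | 1, 1, 0 | +1 |
| 2 | + | + | − | + | − | 1, 1, 0 | +1 |
| 3 | − | + | + | + | − | 1, 1, 0 | +1 |
| 4 | + | − | − | − | + | 1, 1, 0 | +1 |
| 5 | − | + | − | − | + | 1, 1, 0 | +1 |
| 6 | − | − | + | − | + | 1, 1, 0 | +1 |

The exact cover $\{C_4,C_5\}$ corresponds to $\mathbf{w}=(0,0,0,1,1)$ and $b=1$. This classifier has aggregate weight $3$ and attains the best score in every row. The classifier with $\mathbf{w}=(1,1,1,-1,0)$ and $b=1$ attains the same scores by cancellation. Its aggregate weight is $5$, so the budget excludes it.

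### 3.2 Separable Data

Theorem 1 places no restriction on the dataset, and our proof takes advantage of this by using conflicting labels. The hardness itself does not depend on them.

**Proposition 1.** *Theorem 1 remains true when restricted to linearly separable datasets.*

We prove this in the Appendix by a symmetrized form of the original reduction and one application of Jensen's inequality. It is not needed for Theorem 1.

## 4 A Greedy Algorithm for Generative Training

We next turn to the positive result of (Kennedy, Kindo, and Choi 2023), a dynamic program that runs in $O(nB^2)$ time. The objective is separable and concave, so the classical method of marginal allocation (Gross 1956; Fox 1966) applies instead. We include the argument.

In the generative model, the label is 1 with probability $\sigma(b)$. Given the label $y$, each feature $j$ independently agrees with it (that is, equals $2y-1$) with probability $\sigma(w_j)$. Write $w_0=b$. Let $a_0$ count the examples with label 1, and for $j\ge1$ let $a_j$ count those in which feature $j$ agrees with the label. Since $\sigma(w)=e^{w/2}/(2\cosh\frac w2)$, the log-likelihood is

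$$LL=\sum_{j=0}^n\Big[a_j\log\sigma(w_j)+(N-a_j)\log\sigma(-w_j)\Big]=\sum_{j=0}^n\Big[\big(a_j-\tfrac N2\big)w_j-N\log\big(2\cosh\tfrac{w_j}2\big)\Big].$$

As $\cosh$ is even, it is optimal to give $w_j$ the sign of $a_j-\frac N2$, with either sign in case of a tie. With these signs, raising $|w_j|$ from $t-1$ to $t$ changes $LL$ by the *gain*

$$g_j(t)=\big|a_j-\tfrac N2\big|-N\Big(\log\cosh\tfrac t2-\log\cosh\tfrac{t-1}2\Big).$$

Each list $g_j(1),\dots,g_j(B)$ is decreasing, because $\log\cosh$ is convex.

Relative to the all-zero classifier, a classifier of aggregate weight $B$ collects $B$ gains, namely the first $|w_j|$ of each list. It therefore collects at most the sum of the $B$ largest gains. Because the lists are sorted, the following rule collects exactly that sum:

> Start with all parameters at zero. Then, $B$ times, add one unit of magnitude to a parameter whose next gain is largest.

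Keeping the $n+1$ next gains in a binary heap gives the following bound. As for the dynamic program, we take the counts $a_j$ as given and charge unit cost for numerical operations.

**Theorem 2.** *A maximum-likelihood integer linear classifier of aggregate weight exactly $B$ can be found in $O(n+B\log(n+1))$ time.*

For aggregate weight at most $B$, we stop early once no positive gain remains.

## 5 Conclusion

We gave a short proof that training a weight-budgeted linear classifier to minimum squared error is NP-hard. Three labels on a feature vector single out one integer score, which turns training into solving linear equations within a budget. We also saw that the problem remains hard on separable data, and that its generative counterpart amounts to merging sorted lists.

## A Proofs

We reduce from the following problem, which is NP-complete (Garey and Johnson 1979, problem SP2).

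> **EXACT COVER BY 3-SETS (X3C):** The input is a set $U=\{1,\dots,3q\}$, with $q\ge1$, and triples $C_1,\dots,C_n\subseteq U$. Decide whether some of the triples partition $U$.

Such a partition is called an *exact cover*, and it consists of $q$ triples.

**Proof of Theorem 1.** For $i=0,1,\dots,3q$, define $\mathbf{x}_i\in\{-1,+1\}^n$ by setting $x_{ij}=+1$ iff $i\in C_j$. In particular, $\mathbf{x}_0=(-1,\dots,-1)$. The budget is $B=2q-1$, and the dataset contains:

- three copies of $\mathbf{x}_0$, with labels $0,0,1$;
- for each $i\in U$, three copies of $\mathbf{x}_i$, with labels $1,1,0$.

This instance can be written in polynomial time, with $B$ in unary. For any integer classifier, the scores $z_i=\mathbf{w}^T\mathbf{x}_i+b$ are integers, and

$$z_0=b-\sum_j w_j,\qquad z_i=z_0+2\sum_{j:\,i\in C_j}w_j .$$

*The labels give equations.* Predicting $p$ against the labels $1,1,0$ has total error

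$$2(1-p)^2+p^2=3\big(p-\tfrac23\big)^2+\tfrac23 .$$

We have $\sigma(0)=\frac12$, and $\frac23<\sigma(1)<\frac34$ because $2<e<3$. As $\sigma$ is increasing, $z=1$ is the unique integer for which $\sigma(z)$ is closest to $\frac23$. By the symmetry $\sigma(-z)=1-\sigma(z)$, the labels $0,0,1$ have the same least error, attained only at $z=-1$. Hence every integer classifier has

$$\mathrm{MSE}\ \ge\ \mu:=\big(\sigma(1)-\tfrac23\big)^2+\tfrac29,$$

with equality iff $z_0=-1$ and $z_i=1$ for all $i\in U$, that is, iff

$$b=\sum_j w_j-1\qquad\text{and}\qquad\sum_{j:\,i\in C_j}w_j=1\quad\text{for all } i\in U. \tag{1}$$

*The budget gives a cover.* Suppose that a classifier within budget satisfies (1). Each triple has three elements, so summing over $i\in U$ gives $3\sum_jw_j=3q$. Thus $b=q-1$, and

$$\sum_j|w_j|\ \le\ B-|b|\ =\ q\ =\ \sum_jw_j .$$

The weights are therefore non-negative integers. By (1), every element lies in exactly one triple of non-zero weight, so these triples form an exact cover. Conversely, the 0/1 indicator vector of an exact cover, with $b=q-1$, satisfies (1) and has aggregate weight $2q-1=B$.

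Hence an exact cover exists iff the least MSE within budget is $\mu$. To decide X3C, we take any optimal classifier and check whether it satisfies (1). □

*Remark.* The same instance gives a many-one reduction to the decision version of training, with a rational error threshold. Since $\sigma(2)>\frac56$, every integer $z\ne1$ has $|\sigma(z)-\frac23|\ge\frac16$, whereas $|\sigma(1)-\frac23|<\frac1{12}$. A classifier that violates (1) thus has MSE above $\mu+\frac3N\big(\frac1{36}-\frac1{144}\big)=\mu+\frac1{16N}$. Any rational number in $[\mu,\mu+\frac1{16N}]$ serves as the threshold, and we can find one by computing $O(\log N)$ digits of $e$.

**Proof of Proposition 1.** First pad the X3C instance with $n+5$ disjoint triples on fresh elements, and update $U$, $q$ and $n$. The answer is unchanged, but now $q\ge5$ and every element lies in fewer than half of the triples.

With $\mathbf{x}_i$ defined as before, take the budget $B=q$ and the $6q$ examples $(\mathbf{x}_i,0)$ and $(-\mathbf{x}_i,1)$ for $i\in U$. The coordinates of each $\mathbf{x}_i$ have a negative sum, so this dataset is linearly separable. Let

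$$\ell(u)=\sigma(-u)^2,\qquad s_i=-\mathbf{w}^T\mathbf{x}_i=\sum_jw_j-2\sum_{j:\,i\in C_j}w_j .$$

The two examples for element $i$ have errors $\ell(s_i-b)$ and $\ell(s_i+b)$. Call the $6q$ numbers $s_i\pm b$ the *margins*. For a classifier within budget, their mean is

$$\bar u=\Big(1-\frac2q\Big)\sum_jw_j\ \le\ q-2 . \tag{2}$$

The indicator vector of an exact cover, with $b=0$, is within budget and makes every margin equal to $q-2$. Its MSE is $\ell(q-2)$.

Conversely, suppose that a classifier within budget has $\mathrm{MSE}\le\ell(q-2)$. Since $q\ge5$, each individual error is at most

$$6q\,\ell(q-2)<6q\,e^{4-2q}<\tfrac14=\ell(0),$$

so all margins are positive. For $u>0$, the function $\sigma(-u)$ is positive, strictly decreasing and strictly convex, and hence so is its square $\ell$. Jensen's inequality and (2) give

$$\mathrm{MSE}\ \ge\ \ell(\bar u)\ \ge\ \ell(q-2).$$

Both inequalities must be equalities, so every margin equals $q-2$, and $\sum_jw_j=q$ by (2). The budget then forces $b=0$ and $w_j\ge0$ for all $j$. Finally, $s_i=q-2$ says that $\sum_{j:\,i\in C_j}w_j=1$, so the triples of non-zero weight form an exact cover.

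To decide X3C, we therefore take any optimal classifier and check whether its triples of non-zero weight partition $U$. □
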